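\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{informal}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Y}{\mathcal Y}
\newcommand{\calP}{\mathcal P}
\newcommand{\calC}{\mathcal C}
\newcommand{\calS}{\mathcal S}
\newcommand{\one}{\mathbf 1}
\newcommand{\ind}{\mathbb I}
\newcommand{\poly}{\mathrm{poly}}

\title{A Sharp Threshold for Learning Overcomplete POMDPs\\ with an Invertible Action}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral methods for partially observable Markov decision processes (POMDPs) usually need an observation matrix of full column rank and invertible transition matrices. We show that the two requirements can be traded against each other, and we find the exact rate of exchange. Let $\alpha$ bound the mass of a single state in any two disjointly supported state distributions with the same observation law, so that full column rank is the case $\alpha=0$. Let $\kappa$ bound the inverse transition matrix of one known action in a weighted sup norm. Hold $\alpha$, $\kappa$ and two auxiliary conditioning constants fixed. The number of states $X$ may be exponential in the number of observations.

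If $\alpha\kappa<1$, the parameters can be recovered from one trajectory of polynomial length, provided that a known policy covers the states. Without coverage, regret $\poly\cdot\sqrt N$ is achievable against the best memoryless policy whose action probabilities exceed a fixed constant, provided that its bias is polynomially bounded. These two algorithms use exhaustive search. A spectral variant of the first needs quasi-polynomial time and samples. If $\alpha\kappa>1$, both tasks require $\exp(X^{\Omega(1)})$ steps in the worst case.
\end{abstract}

\section{Introduction}

An agent in a POMDP has to learn the dynamics of a state that it never sees. \citet{ala16} showed that the method of moments can do this along a single trajectory. They obtained parameter estimates with error $O(N^{-1/2})$ and regret $\widetilde O(\sqrt N)$ against the best exploratory memoryless policy. Their method rests on two algebraic hypotheses: the observation matrix has full column rank, and every transition matrix is invertible.

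The first hypothesis forces the number of observations $Y$ to be at least the number of states $X$. As those authors point out, applications often lie in the opposite, \emph{overcomplete} regime. They offer a relaxation in which rewards and actions are appended to the observation. With $A$ actions and $R$ reward values, it still needs $X\le AYR$.

There is reason to hope for much more. An ergodic hidden Markov model (HMM) with an invertible transition matrix is identifiable as soon as its emission distributions are distinct \citep{ahl16}. Informally, invertible dynamics preserve a difference between two state distributions until some later observation exposes it. That theorem uses windows of length $2X+1$ and gives no sample bound. This paper asks when well-conditioned dynamics make up for a rank-deficient sensor at polynomial cost.

\subsection{Summary of Results}

The answer depends on the product of two numbers.
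\begin{itemize}
\item The \emph{aliasing} $\alpha$ of the sensor. If two disjointly supported state distributions have the same observation law, neither puts mass above $\alpha$ on one state. We use a robust version with an auxiliary constant $B$ (Asm.~\ref{a:sensor}).
\item The \emph{inverse norm} $\kappa$ of one known action. It bounds the norm of the inverse transition matrix in a weighted sup norm, with weights between $1$ and an auxiliary constant $W$ (Asm.~\ref{a:action}). The other actions are arbitrary.
\end{itemize}
The setting of \citet{ala16} has $\alpha=0$ and $\kappa<\infty$.

\begin{informal}[Informal Result below the Threshold]
Fix $\alpha,\kappa,B,W$ with $\alpha\kappa<1$.
\begin{enumerate}
\item Under the invertible action, the law of $O(\log X)$ consecutive observations determines the initial state distribution, with condition number polynomial in $X$.
\item Suppose that a known policy reaches each state with probability at least $\omega$ in $\tau$ steps. Then $\poly(X,Y,A,R,\tau,1/\omega)/\epsilon^2$ steps suffice to recover all parameters to error $\epsilon$.
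\item Fix a lower bound on the action probabilities, and suppose that the best memoryless policy respecting it has bias at most $S$. Then regret $\widetilde O(\poly(X,Y,A)\,S\sqrt N)$ against that policy is achievable.
\end{enumerate}
\end{informal}

\begin{informal}[Informal Result above the Threshold]
Fix $\alpha\in(0,1)$ and $\kappa>1/\alpha$. For suitable constants $B,W$, there are models satisfying the hypotheses of item 2 whose parameters cannot be recovered in $\exp(c\sqrt X)$ steps. There are also models satisfying the hypotheses of item 3 on which the regret is $\Omega(NX^{-1/5})$ for $N\le\exp(cX^{1/5})$.
\end{informal}

The threshold is therefore a statistical one, and it is sharp in the worst case over the class. Items 2 and 3 use exhaustive search over a finite class of statistics. For item 2 we also give a spectral algorithm. Its cost is quasi-polynomial in general, and polynomial when $\alpha\kappa\le Y^{-\Omega(1)}$ and $B,\kappa\le Y^{O(1)}$.

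\paragraph{Analysis below the threshold.}
For each state we maintain a statistic whose conditional mean approximates the indicator of that state. Multiplying it by a function of one new observation shrinks its error by the factor $\alpha$. Moving the statistics across one transition, with the help of the inverse matrix, enlarges a weighted sum of their errors by at most $\kappa$. Alternating the two steps drives the errors to zero at rate $\alpha\kappa$. The same constants control the recursion in both directions of time, which provides the two outer views of a multi-view model.

\paragraph{Analysis above the threshold.}
We build a chain in which both steps are tight. Each state moves to a private successor with probability close to $\alpha$, which keeps the matrix invertible. Otherwise it moves to a few shared states whose emissions cancel that of the successor. The observations are then pure noise until an exponentially unlikely run of private moves occurs.

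\subsection{Related Work}

Spectral learning of HMMs under full-rank conditions goes back to \citet{mr06}, \citet{hkz12} and \citet{ahk12}. For overcomplete HMMs, \citet{amr09} and \citet{hgkd16} prove generic identifiability, and \citet{bcpv19} give a smoothed analysis.

The closest work is that of \citet{sklv17}. They learn overcomplete HMMs in polynomial time when the emissions are random and sparse, and the transitions are sparse, nearly free of short cycles, and well conditioned in $\ell_1$ in both time directions. Our $\kappa$ with equal weights is the reciprocal of their forward conditioning parameter. We need no randomness, sparsity or cycle condition. Neither result contains the other, since theirs allows two states to have the same emission. Their lower bound concerns random walks of polynomial degree, while ours holds with an inverse of constant norm.

The average-reward regret bounds of \citet{ala16}, \citet{xcgz22} and \citet{rmr25} all assume a one-step rank condition, as does the episodic algorithm of \citet{jkkl20}. \citet{lcsj22} and \citet{cbm23} handle overcomplete episodic POMDPs by \emph{assuming} that a window of observations is well conditioned. Thm.~\ref{t:views} derives such a condition from one-step properties. \citet{gmr22} show that pairwise separation of emissions alone does not make planning tractable.

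Several ingredients are borrowed. The constant $\alpha$ is, up to normalization, the first-order null-space constant of compressed sensing \citep{de03,jn11}. Parameters are recovered from the views by simultaneous diagonalization \citep{lra93}. The regret algorithm combines elimination by average Bellman error \citep{jkals17}, value functions represented through future observations \citep{uslks22}, and the determinant argument of \citet{aps11}. The regret lower bound hides a combination lock, as in \citet{kal16}. To our knowledge the threshold, the recursion that attains it and the cancelling chain are new.

\subsection{Paper Organization}

Sect.~\ref{s:prelim} states the assumptions. Sect.~\ref{s:param} constructs the views and recovers the parameters. Sect.~\ref{s:regret} gives the regret bound and Sect.~\ref{s:lower} the lower bounds. All proofs are in the appendices.

\section{Preliminaries}\label{s:prelim}

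A POMDP has $X\ge2$ states, $A$ actions, an observation set $\Y$ of size $Y$, and $R$ reward values in $[0,1]$. At step $t$ the hidden state $x_t$ emits $y_t\sim O(\cdot|x_t)$ and the agent chooses $a_t$. Then a reward $r_t\sim f_R(\cdot|x_t,a_t)$ and a state $x_{t+1}\sim T_{a_t}(x_t,\cdot)$ are drawn independently. The agent sees observations and rewards. The matrix $O\in\R^{Y\times X}$ has columns $O_x=O(\cdot|x)$, and each $T_a$ is row-stochastic.

We write $e_x$ for a coordinate vector, $\one$ for the all-ones vector and $\ind$ for an indicator. For a matrix, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_\infty$ is the largest absolute row sum, and $|\cdot|$ is taken entrywise.

\begin{assumption}[Sensor]\label{a:sensor}
There are $\alpha\in[0,1)$ and $B\ge1$ such that every state $x$ has a test $h_x:\Y\to[-B,B]$ with $\|O^\top h_x-e_x\|_\infty\le\alpha/2$.
\end{assumption}

By linear programming duality, the least $\alpha$ for which such tests exist with some $B$ is
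\[
2\max\{\|v\|_\infty: Ov=0,\ \|v\|_1\le1\}.
\]
A kernel vector of $\ell_1$ norm one is half the difference of two disjointly supported distributions, which gives the description in the introduction. Full column rank allows $\alpha=0$ and $B=\max\{1,1/\sigma_{\min}(O)\}$. Some $\alpha<1$ is allowed whenever no column of $O$ is a mixture of the others.

For an overcomplete example, suppose that the support of each $O_x$ has probability at most $\rho$ under every other state. The indicator of the support, minus $\rho/2$, is a test with $\alpha=\rho$ and $B=1$. For fixed $\rho$, uniform distributions on random subsets of density $\rho/2$ give $e^{\Omega(Y)}$ such states.

\begin{assumption}[Invertible Action]\label{a:action}
For a known action $a_0$, the matrix $T=T_{a_0}$ is invertible, and $|T^{-1}|w\le\kappa w$ for some vector $w\in[1,W]^X$.
\end{assumption}

Equal weights give $\kappa=\|T^{-1}\|_\infty$. General weights allow any $\kappa$ above the spectral radius of $|T^{-1}|$. Since $T^{-1}\one=\one$, we always have $\kappa\ge1$. We will also use $\|T^{-t}\|_\infty\le W\kappa^t$.

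The next assumption is used only for parameter recovery.

\begin{assumption}[Coverage]\label{a:cover}
After $\tau$ steps of a known policy $\pi_0$, started from any state, every state has probability at least $\omega>0$.
\end{assumption}

Following \citet{ala16}, let $\calP$ be the set of memoryless policies with $\pi(a|y)\ge\pi_{\min}>0$ for all $a,y$. A policy $\pi$ induces a transition matrix $T_\pi$ and a mean reward vector $\bar r_\pi$ on the hidden states. The last assumption is used only for regret.

\begin{assumption}[Bias]\label{a:bias}
The best policy $\pi^+\in\calP$ has average reward $\eta^+$, and $\eta^+\one+v^+=\bar r_{\pi^+}+T_{\pi^+}v^+$ for some $v^+$ with $\|v^+\|_\infty\le S$, where $S\ge1$.
\end{assumption}

If the chain of $\pi^+$ is ergodic, $S$ can be taken of the order of its mixing time. The learner knows $X$ and the constants in the assumptions, but not the tests or the weights.

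\section{Learning the Parameters of the POMDP}\label{s:param}

\subsection{The multi-view model}

Suppose that $\alpha\kappa<1$. For $\omega\in(0,1/X]$, define
\begin{equation}\label{e:m}
m=\min\{k\ge1:(\alpha\kappa)^k\le\omega/W\},\qquad \Gamma=\frac{W^2(3B\kappa)^m}{\omega}.
\end{equation}
For fixed $\alpha,\kappa,B,W$, we have $m=O(\log(1/\omega))$ and $\Gamma=(1/\omega)^{O(1)}$. If $\alpha=0$, then $m=1$.

\begin{theorem}[Views]\label{t:views}
Let Asm.~\ref{a:sensor} and~\ref{a:action} hold with $\alpha\kappa<1$, and let the action $a_0$ be played throughout.
\begin{enumerate}
\item[(a)] There is $\phi^+:\Y^m\to\R^X$, with $\|\phi^+\|_1\le\Gamma$ everywhere, such that the matrix $F^+$ with rows $\E[\phi^+(y_{1:m})\,|\,x_1=x]$ satisfies $\|F^+-I\|_\infty\le1/2$.
\item[(b)] Suppose that the law of $x_1$ has all entries at least $\omega$. Then that of $x_{m+1}$ has all entries at least $1/\Gamma$. Moreover, there is $\phi^-:\Y^m\to\R^X$, with $\|\phi^-\|_1\le\Gamma$ everywhere, such that the matrix $F^-$ with rows $\E[\phi^-(y_{1:m})\,|\,x_{m+1}=x]$ satisfies $\|F^--I\|_\infty\le1/2$.
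\end{enumerate}
\end{theorem}

By (a), every $u\in\R^X$ is the conditional mean of the statistic $\langle\phi^+,(F^+)^{-1}u\rangle$, which is bounded by $2\Gamma\|u\|_\infty$. Let $O^{(m)}$ map the initial distribution to the law of $y_{1:m}$. Taking $u=\operatorname{sign}(v)$ gives
\[
\|v\|_1\le2\Gamma\,\|O^{(m)}v\|_1\qquad\text{for all }v\in\R^X.
\]
This is item 1 of the informal theorem, with $\omega=1/X$.

The maps $\phi^\pm$ depend on the unknown model, but they have short descriptions.

\begin{lemma}\label{l:class}
For $\epsilon\in(0,1)$ there is a finite set $\calC_\epsilon$ of maps from $\Y^m$ to the Euclidean ball of radius $\Gamma$ in $\R^X$ with the following properties. It depends only on $X,Y,m,\Gamma,\epsilon$. Its size satisfies $\log|\calC_\epsilon|=O(m^2X^2Y\log(\Gamma/\epsilon))$. For each of $\phi^\pm$, it contains a map that is everywhere within Euclidean distance $\epsilon$.
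\end{lemma}

\subsection{Recovery of the parameters}\label{ss:rec}

The trajectory is a sequence of $n$ \emph{probes}. A probe first runs $\pi_0$ for $\tau$ steps, after which we restart the time index at $1$. It then plays $a_0$ for $2m+1$ steps, except that at time $m+1$ it plays a uniformly random action $a$ and records the reward $r$.

Take two feature maps $\psi^\pm$ from $\Y^m$ to the unit ball of $\R^X$, and put
\[
p=\psi^-(y_{1:m}),\qquad f=\psi^+(y_{m+1:2m}),\qquad f'=\psi^+(y_{m+2:2m+1}).
\]
Let $G$ have columns $G_x=\E[p\,\ind\{x_{m+1}=x\}]$, let $F$ have rows $\E[\psi^+(y_{1:m})\,|\,x_1=x]$ under $a_0$, and let $D_y=\operatorname{diag}O(y|\cdot)$. Conditional independence gives
\begin{equation}\label{e:mom}
\begin{aligned}
H&:=\E[pf^\top|\,a_0]=GF, & \E[p]&=G\one,\\
H_a&:=\E[pf'^\top|\,a]=GT_aF, & \E[p\,\ind\{y_{m+1}=y\}]&=G\,O(y|\cdot),\\
H^y&:=\E[p\,\ind\{y_{m+1}=y\}f'^\top|\,a_0]=GD_yTF,\quad & \E[p\,\ind\{r=r'\}\,|\,a]&=G\,f_R(r'|\cdot,a).
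\end{aligned}
\end{equation}
Hats denote empirical versions. A conditional mean given an action $a'$ is estimated using the weight $A\,\ind\{a=a'\}$.

\paragraph{Algorithm 1.}
\begin{enumerate}
\item Choose the features in one of two ways.
\begin{itemize}
\item \emph{Search.} With $\epsilon_0=1/(16X\Gamma^3)$, take the pair in $\calC_{\epsilon_0}/\Gamma$ that maximizes $\sigma_{\min}(\widehat H)$.
\item \emph{Spectral.} Form the $Y^m\times Y^m$ empirical joint law of $y_{1:m}$ and $y_{m+1:2m}$ given $a=a_0$. Use the rows of its matrices of top $X$ left and right singular vectors.
\end{itemize}
\item Draw $\lceil\log_2(2/\delta)\rceil$ uniform vectors $u\in[0,1]^Y$. Among the matrices $\sum_yu_y\widehat H^y\widehat H_{a_0}^{-1}$, keep the one with the largest minimum eigenvalue gap. Apply its spectral projectors to $\widehat\E[p]$ to get the columns of $\widehat G$.
\item Solve the right column of~\eqref{e:mom} for $O$ and $f_R$, and set $\widehat T_a=\widehat G^{-1}\widehat H_a\widehat H^{-1}\widehat G$. Project the results onto probability simplices. If a step is undefined, return any model.
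\end{enumerate}

\begin{theorem}[Learning Parameters]\label{t:param}
Let Asm.~\ref{a:sensor}, \ref{a:action} and~\ref{a:cover} hold with $\alpha\kappa<1$, and let $\delta\in(0,1/2]$. With probability at least $1-\delta$, after one relabeling of the states, all the estimates $\widehat O(\cdot|x)$, $\widehat T_a(x,\cdot)$ and $\widehat f_R(\cdot|x,a)$ have $\ell_1$ error at most
\[
\Lambda\sqrt{\log(1/\delta)/n}.
\]
Here $\Lambda=(YAR\Gamma)^{C}$ for the search version and $\Lambda=(Y^mAR\Gamma)^C$ for the spectral version, where $C$ is a numerical constant. The spectral version uses linear algebra of size polynomial in $Y^m,A,R,n$ and $\log(1/\delta)$.
\end{theorem}

\paragraph{Remark 1 (running time).}
If $\alpha\kappa\le Y^{-c}$, then $Y^m\le Y(W/\omega)^{1/c}$. If also $B,\kappa\le Y^{O(1)}$, then $\Gamma$ is polynomial, and so is the spectral version. For example, fix $k$, and let each state emit a uniform point on the graph of its own polynomial of degree less than $k$ over a field of size $\sqrt Y$. Then $X$ can be $Y^{k/2}$ and $\alpha\le k/\sqrt Y$. Every $T$ with $\|T^{-1}\|_\infty\le Y^{0.49}$ is covered once $Y$ is large.

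\paragraph{Remark 2 (policies with memory).}
Suppose that all the errors are at most $\epsilon$, and start the true and estimated models from the same state. A step-by-step coupling shows that, under any history-dependent policy, their laws over $t$ steps are within $3t\epsilon/2$ in total variation. The estimate can therefore be used for planning beyond memoryless policies.

\section{Regret}\label{s:regret}

Define $\mathrm{Reg}_N=N\eta^+-\sum_{t=1}^Nr_t$. In this section, $m$ and $\Gamma$ are given by~\eqref{e:m} with $\omega=1/X$. We do not assume coverage, so the parameters need not be learnable. The algorithm instead tests Poisson equations whose solutions are represented by statistics of $m$ observations.

\paragraph{The algorithm.}
Put $\epsilon=1/(10S\Gamma N)$. A \emph{candidate} is a triple $\theta=(\pi,\eta,g)$ with these components:
\begin{itemize}
\item $\pi$ lies in an $\epsilon$-net of $\calP$, for the largest $\ell_1$ distance over observations;
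\item $\eta$ lies in an $\epsilon$-grid of $[0,1]$ that contains $1$;
\item $g=\langle\phi,u\rangle$, where $\phi\in\calC_\epsilon$ and $u$ lies in a Euclidean $\epsilon$-net of $[-2S,2S]^X$.
\end{itemize}
Let $\Theta$ be the set of candidates. Every $g$ is bounded by $g_{\max}=2S\Gamma\sqrt X$. With $\pi_s$ the policy in force at time $s$, define
\[
Z_t=g(y_{t:t+m-1})\prod_{s=t}^{t+m-2}\frac{\ind\{a_s=a_0\}}{\pi_s(a_0|y_s)},\qquad
\widehat\Delta_{\theta,t}=\frac{\pi(a_t|y_t)}{\pi_t(a_t|y_t)}(r_t+Z_{t+1})-Z_t-\eta .
\]
Finally, set
\[
Z_{\max}=4g_{\max}\pi_{\min}^{-m},\qquad \lambda=\log\frac{4N^2(m+1)|\Theta|}{\delta},\qquad \beta=5Z_{\max}\sqrt{(m+1)\lambda},
\]
and $K=\lfloor X\log_2(1+N)\rfloor+1$.

\paragraph{Algorithm 2.} In each episode $k=1,2,\dots$:
\begin{enumerate}
\item Choose a surviving candidate $\theta_k$ with the largest value $\eta_k$. If none survives, choose any candidate.
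\item Run its policy until the sum of $\eta_k-r_t$ over the episode exceeds $3\beta\sqrt{Kn_k}$, where $n_k$ is the current length of the episode.
\item Discard every $\theta$ with $|\sum_t\widehat\Delta_{\theta,t}|>\beta\sqrt{n_k}$, where the sum runs over the episode without its last $m$ steps.
\end{enumerate}

\begin{theorem}[Regret Bound]\label{t:regret}
Let Asm.~\ref{a:sensor}, \ref{a:action} and~\ref{a:bias} hold with $\alpha\kappa<1$. With probability at least $1-\delta$, Algorithm 2 uses at most $K$ episodes and
\[
\mathrm{Reg}_N\le4\beta K\sqrt N=\widetilde O\big(S\,\Gamma\,\pi_{\min}^{-m}\,m^{3/2}X^{5/2}\sqrt{AYN}\big),
\]
where $\widetilde O$ hides powers of $\log(NS\Gamma AY/\delta)$.
\end{theorem}

\paragraph{Remark 3 (dependence on the constants).}
For fixed $\alpha,\kappa,B,W,\pi_{\min}$, both $\Gamma$ and $\pi_{\min}^{-m}$ are polynomial in $X$. The degree grows as $\alpha\kappa$ approaches $1$. The bound involves no stationary probability, and no mixing property of any policy other than $\pi^+$.

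\section{Lower Bounds}\label{s:lower}

\begin{theorem}[Sharpness]\label{t:lower}
Fix $\alpha\in(0,1)$ and $\kappa>1/\alpha$. There are $B,W,c>0$ such that each of the following holds for infinitely many $X$.
\begin{enumerate}
\item[(a)] There are two models with one action, constant reward and $Y\le\sqrt X/c$ that satisfy Asm.~\ref{a:sensor}, \ref{a:action} and~\ref{a:cover} with $\tau=1$ and $\omega=c/X$. Some emission distribution of the first is at $\ell_1$ distance at least $c$ from every emission distribution of the second. Yet, from a uniform initial state, their laws of $y_{1:N}$ are within $2Ne^{-c\sqrt X}$ in total variation for every $N$.
\item[(b)] Let $\pi_{\min}\le1/8$. For every algorithm and every $N\le\exp(cX^{1/5})$, there is a model with two actions and $Y<X$ on which
\[
\E[\mathrm{Reg}_N]\ge cNX^{-1/5}.
\]
It satisfies Asm.~\ref{a:sensor}, and it satisfies Asm.~\ref{a:bias} with $S\le X^{1/5}$. Both of its actions satisfy Asm.~\ref{a:action}.
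\end{enumerate}
If $\kappa>2/\alpha-1$, one can take $W=1$.
\end{theorem}

In (a), no estimator attains error below $c/2$ with probability $2/3$ on both models unless $N\ge e^{c\sqrt X}/6$. Part (b) rules out every bound of the form $\poly(X,Y,S)N^{1-\epsilon}$.

\paragraph{Remark 4 (identifiability).}
The models in (a) have invertible, ergodic transitions and distinct emissions, so they are identifiable \citep{ahl16}. Their mixing time, emission separation and $\|T^{-1}\|_\infty$ are all controlled by constants.\paragraph{Remark 5 (the role of the weights).}
The exact threshold is for the weighted norm. For the unweighted norm $\|T^{-1}\|_\infty$, our results place it between $1/\alpha$ and $2/\alpha-1$.

\section{Conclusion}

The two rank hypotheses of the spectral approach can be replaced by the single inequality $\alpha\kappa<1$. With the auxiliary constants fixed, it is the boundary between polynomial and exponential worst-case sample complexity. This holds both for parameter recovery under coverage and for regret against exploratory memoryless policies of bounded bias.

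Three questions remain open: \textbf{1)} the behavior at $\alpha\kappa=1$; \textbf{2)} whether polynomial \emph{time} is possible throughout the region $\alpha\kappa<1$; \textbf{3)} whether the regret lower bound persists when every state is visited with inverse-polynomial probability, which is not the case in Thm.~\ref{t:lower}(b).

\begin{thebibliography}{99}\small
\bibitem[Abbasi-Yadkori et~al.(2011)]{aps11} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem[Alexandrovich et~al.(2016)]{ahl16} G.~Alexandrovich, H.~Holzmann, and A.~Leister. Nonparametric identification and maximum likelihood estimation for hidden Markov models. \emph{Biometrika}, 2016.
\bibitem[Allman et~al.(2009)]{amr09} E.~Allman, C.~Matias, and J.~Rhodes. Identifiability of parameters in latent structure models with many observed variables. \emph{Annals of Statistics}, 2009.
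\bibitem[Anandkumar et~al.(2012)]{ahk12} A.~Anandkumar, D.~Hsu, and S.~Kakade. A method of moments for mixture models and hidden Markov models. \emph{COLT}, 2012.
\bibitem[Azizzadenesheli et~al.(2016)]{ala16} K.~Azizzadenesheli, A.~Lazaric, and A.~Anandkumar. Reinforcement learning of POMDPs using spectral methods. \emph{COLT}, 2016.
\bibitem[Bhaskara et~al.(2019)]{bcpv19} A.~Bhaskara, A.~Chen, A.~Perreault, and A.~Vijayaraghavan. Smoothed analysis in unsupervised learning via decoupling. \emph{FOCS}, 2019.
\bibitem[Chen et~al.(2023)]{cbm23} F.~Chen, Y.~Bai, and S.~Mei. Partially observable RL with B-stability: Unified structural condition and sharp sample-efficient algorithms. \emph{ICLR}, 2023.
\bibitem[Donoho and Elad(2003)]{de03} D.~Donoho and M.~Elad. Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell_1$ minimization. \emph{PNAS}, 2003.
\bibitem[Golowich et~al.(2022)]{gmr22} N.~Golowich, A.~Moitra, and D.~Rohatgi. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735, 2022.
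\bibitem[Hsu et~al.(2012)]{hkz12} D.~Hsu, S.~Kakade, and T.~Zhang. A spectral algorithm for learning hidden Markov models. \emph{Journal of Computer and System Sciences}, 2012.
\bibitem[Huang et~al.(2016)]{hgkd16} Q.~Huang, R.~Ge, S.~Kakade, and M.~Dahleh. Minimal realization problems for hidden Markov models. \emph{IEEE Transactions on Signal Processing}, 2016.
\bibitem[Jiang et~al.(2017)]{jkals17} N.~Jiang, A.~Krishnamurthy, A.~Agarwal, J.~Langford, and R.~Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. \emph{ICML}, 2017.
\bibitem[Jin et~al.(2020)]{jkkl20} C.~Jin, S.~Kakade, A.~Krishnamurthy, and Q.~Liu. Sample-efficient reinforcement learning of undercomplete POMDPs. \emph{NeurIPS}, 2020.
\bibitem[Juditsky and Nemirovski(2011)]{jn11} A.~Juditsky and A.~Nemirovski. On verifiable sufficient conditions for sparse signal recovery via $\ell_1$ minimization. \emph{Mathematical Programming}, 2011.
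\bibitem[Krishnamurthy et~al.(2016)]{kal16} A.~Krishnamurthy, A.~Agarwal, and J.~Langford. PAC reinforcement learning with rich observations. \emph{NeurIPS}, 2016.
\bibitem[Leurgans et~al.(1993)]{lra93} S.~Leurgans, R.~Ross, and R.~Abel. A decomposition for three-way arrays. \emph{SIAM Journal on Matrix Analysis and Applications}, 1993.
\bibitem[Liu et~al.(2022)]{lcsj22} Q.~Liu, A.~Chung, C.~Szepesv\'ari, and C.~Jin. When is partially observable reinforcement learning not scary? \emph{COLT}, 2022.
\bibitem[Mossel and Roch(2006)]{mr06} E.~Mossel and S.~Roch. Learning nonsingular phylogenies and hidden Markov models. \emph{Annals of Applied Probability}, 2006.
\bibitem[Russo et~al.(2025)]{rmr25} A.~Russo, A.~M. Metelli, and M.~Restelli. Spectral learning for infinite-horizon average-reward POMDPs. \emph{NeurIPS}, 2025.
\bibitem[Sharan et~al.(2017)]{sklv17} V.~Sharan, S.~Kakade, P.~Liang, and G.~Valiant. Learning overcomplete HMMs. \emph{NeurIPS}, 2017.
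\bibitem[Uehara et~al.(2022)]{uslks22} M.~Uehara, A.~Sekhari, J.~D. Lee, N.~Kallus, and W.~Sun. Provably efficient reinforcement learning in partially observable dynamical systems. \emph{NeurIPS}, 2022.
\bibitem[Xiong et~al.(2022)]{xcgz22} Y.~Xiong, N.~Chen, X.~Gao, and X.~Zhou. Sublinear regret for learning POMDPs. \emph{Production and Operations Management}, 2022.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{t:views} and Lemma~\ref{l:class}}

Let $\xi$ be a function of the observations. Its \emph{size} is $\sup|\xi|$. Its \emph{error for state $x$ at time $t$} is
\[
\big\|\E[\xi\,|\,x_t=\cdot\,]-e_x\big\|_\infty .
\]
The constant $1/2$ has size $1/2$ and error $1/2$ for every state.

\begin{lemma}[Sharpening]\label{l:sharp}
Let $\xi$ be independent of $y_t$ given $x_t$, with size $s$ and error $b$ for $x$ at time $t$. For some $c\in(0,2]$, one of the statistics $c\,h_x(y_t)\xi$ and $c\,h_x(y_t)/2$ has error at most $\alpha b$ and size at most $B(2s+1)$.
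\end{lemma}

\begin{proof}
If $b>1/2$, replace $\xi$ by the constant $1/2$. We may thus assume $b\le1/2$, with size at most $\max\{s,1/2\}$. Put $a=\alpha/2$. The conditional mean of $h_x(y_t)\xi$ is the product of the two conditional means. Its value $u$ at $x$ is at least $(1-a)(1-b)$, and its absolute value elsewhere is at most $ab$. Moreover,
\[
u+ab\ge(1-a)(1-b)+ab=\tfrac12+\tfrac12(1-2a)(1-2b)\ge\tfrac12 .
\]
Take $c=1/(u+ab)\le2$. The error at $x$ is $1-cu=cab$, and the error elsewhere is at most $cab$. Finally, $cab\le\alpha b$.
\end{proof}

\paragraph{Step 1 (the future view).}
Start at time $m$ with the constant $1/2$ for each state, and sharpen with $y_m$. The errors are at most $\alpha/2$ and the sizes at most $2B$.

Suppose that we have functions $\xi_i$ of $y_{t+1:m}$, where $\xi_i$ has size $s_i$ and error $b_i$ for state $i$ at time $t+1$. Define
\[
\xi'_x=\sum_iT^{-1}(i,x)\,\xi_i .
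\]
Its conditional mean at time $t$ is $T$ applied to its conditional mean at time $t+1$. We have $T\sum_iT^{-1}(i,x)e_i=e_x$ and $\|T\|_\infty=1$. Hence the error of $\xi'_x$ at time $t$ is at most $\sum_i|T^{-1}(i,x)|b_i$. Since $\xi'_x$ is independent of $y_t$ given $x_t$, we may sharpen it with $y_t$. The new vectors of errors and sizes satisfy
\[
b^{\rm new}\le\alpha|T^{-1}|^\top b,\qquad s^{\rm new}\le B\big(2|T^{-1}|^\top s+\one\big).
\]
Taking inner products with $w$ gives
\[
\langle w,b^{\rm new}\rangle\le\alpha\kappa\langle w,b\rangle,\qquad
\langle w,s^{\rm new}\rangle\le B\big(2\kappa\langle w,s\rangle+XW\big).
\]
By induction, at time $1$,
\[
\sum_xb_x\le\tfrac12XW(\alpha\kappa)^m\le\tfrac12,\qquad \sum_xs_x\le XW(3B\kappa)^m\le\Gamma .
\]
Let $\phi^+$ be the vector of the final statistics. Column $x$ of $F^+-I$ is bounded entrywise by $b_x$, so every absolute row sum is at most $1/2$. This proves (a).

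\paragraph{Step 2 (the past view).}
Let $\mu_t$ be the law of $x_t$. Then
\begin{equation}\label{e:mu}
\mu_t(x)\ge\omega\|T^{t-1}e_x\|_\infty\ge\frac{\omega}{W\kappa^{t-1}},
\end{equation}
which is at least $1/\Gamma$ for $t\le m+1$. The backward kernel and its inverse are
\[
Q_t(j,i)=\frac{\mu_t(i)T(i,j)}{\mu_{t+1}(j)},\qquad Q_t^{-1}(i,j)=\frac{\mu_{t+1}(j)T^{-1}(j,i)}{\mu_t(i)} .
\]
The matrix $Q_t$ is stochastic, and Asm.~\ref{a:action} gives
\begin{equation}\label{e:back}
\sum_i|Q_t^{-1}(i,j)|\,\mu_t(i)w_i\le\kappa\,\mu_{t+1}(j)w_j .
\end{equation}

We construct functions $\xi_x$ of $y_{1:t-1}$ whose errors and sizes at time $t$ satisfy
\[
b_x\le\frac{(\alpha\kappa)^{t-1}}{2\omega}\,\mu_t(x)w_x,\qquad s_x\le\frac{W(3B\kappa)^{t-1}}{\omega}\,\mu_t(x)w_x .
\]
The constants $1/2$ work for $t=1$. Given the statistics at time $t$, sharpen them with $y_t$. This multiplies the first bound by $\alpha$. It multiplies the second by at most $3B$, because that bound is at least $1$ by~\eqref{e:mu}.

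Next replace the sharpened statistics by $\xi'_j=\sum_iQ_t^{-1}(i,j)\xi_i$. The action is fixed, so $x_{t+1}$ is independent of $y_{1:t}$ given $x_t$. Conditional means therefore pass from time $t$ to time $t+1$ through $Q_t$. As in Step 1, the errors and sizes are transformed by at most $|Q_t^{-1}|^\top$, and~\eqref{e:back} completes the induction.

At $t=m+1$ we get $\sum_xb_x\le W(\alpha\kappa)^m/(2\omega)\le1/2$ and $\sum_xs_x\le\Gamma$. This proves (b). \qed

\paragraph{Step 3 (proof of Lemma~\ref{l:class}).}
Both views are obtained from $\one/2$ by applying $m$ affine maps of $\R^X$. Each map depends on one observation, and the observations are read in forward or reverse order. The entries of $T^{-1}$ are at most $W\kappa$ in absolute value, and those of $Q_t^{-1}$ at most $W\kappa\Gamma$. Since $X\le\Gamma$ and $2BW\kappa\le\Gamma$, all $mYX(X+1)$ coefficients lie in $[-\Gamma^3,\Gamma^3]$.

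By telescoping, changing each coefficient by at most $\epsilon'\le1$ changes the output by at most $\epsilon'\Gamma^{C'm}$, for a numerical constant $C'$. Take all coefficient arrays on a grid of spacing $\epsilon\Gamma^{-C'm}$, in both reading orders, and project the outputs onto the ball of radius $\Gamma$. The true views lie in this ball, so the projection does not increase the approximation error. Counting grid points gives the stated size. \qed

\section{Proof of Theorem~\ref{t:param}}

Given the past, the initial state $x_1$ of each probe has a law with entries at least $\omega$. Let $\bar\mu$ be the average of these $n$ laws. It is random, but its entries are at least $\omega$. All expectations in~\eqref{e:mom} now refer to a probe started from $\bar\mu$. Expectations are linear in the initial law. So, for any fixed statistic, the empirical mean minus this expectation is an average of martingale differences.

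All $\ell_1$ errors are at most $2$. By enlarging $C$, we may therefore assume that the accuracy $\epsilon$ below is smaller than any required inverse polynomial.

\paragraph{Step 1 (choice of features).}
For $\psi^\pm=\phi^\pm/\Gamma$ we have $H=\Gamma^{-2}(F^-)^\top\operatorname{diag}(\mu_{m+1})F^+$. Thm.~\ref{t:views} gives $\|(F^\pm)^{-1}\|\le2\sqrt X$, and so
\[
\sigma_{\min}(H)\ge s_0:=\frac1{4X\Gamma^3}.
\]

Consider the search version. As $\epsilon_0=s_0/4$, some pair in $\calC_{\epsilon_0}/\Gamma$ has $\sigma_{\min}(H)\ge s_0/2$. By Azuma's inequality and a union bound, with probability at least $1-\delta/2$, all entries of all moments for all pairs are accurate to
\[
\epsilon=O\Big(A\sqrt{\big(\log|\calC_{\epsilon_0}|+\log(XYAR/\delta)\big)/n}\Big).
\]
The selected pair then has $\sigma_{\min}(H)\ge s_0/2-2X\epsilon\ge s:=s_0/4$.

Consider the spectral version. Apply Azuma's inequality to each of the $Y^{2m+1}AR$ outcomes of a probe. With probability at least $1-\delta/2$, all moments for all unit-ball features are then entrywise accurate to $\epsilon=(Y^mAR)^{O(1)}\sqrt{\log(1/\delta)/n}$. The table of a unit-ball feature map has spectral norm at most $Y^{m/2}$. Hence the full joint law of the two windows has $X$th singular value at least $s_0/Y^m$. Applying Weyl's inequality to that matrix, and then to $H$, shows that the selected pair has
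\[
\sigma_{\min}(H)\ge s_0/Y^m-(Y^m+X)\epsilon\ge s:=s_0/(2Y^m).
\]

From here on, $\poly$ denotes a fixed power of $YR\Gamma/s$.

\paragraph{Step 2 (commuting matrices).}
We have $\|G\|\le1$ and $\|F\|\le\sqrt X$, so $\|G^{-1}\|,\|F^{-1}\|\le\sqrt X/s$. Also $\|T^{-1}\|\le\sqrt X\,W\kappa$. Thus $H^{-1}$ and $H_{a_0}^{-1}$ have norm at most $\poly$, and the matrices
\[
H^yH_{a_0}^{-1}=GD_yG^{-1},\qquad H_aH^{-1}=GT_aG^{-1}
\]
are estimated within $\poly\cdot\epsilon$.

\paragraph{Step 3 (eigenvalue gap).}
The test $h_x$ shows that $\|O_x-O_{x'}\|_1\ge(1-\alpha)/B$ for $x\ne x'$. Since $\alpha^m\le1/2$, we have $1-\alpha\ge1/(2m)$. The separation is therefore at least $1/(2mB)\ge1/\Gamma$. For uniform $u\in[0,1]^Y$, the variable $\langle u,O_x-O_{x'}\rangle$ has density at most $Y\Gamma$.

The matrix $M=\sum_yu_yGD_yG^{-1}$ has eigenvalues $\langle u,O_x\rangle$. By a union bound, with probability at least $1/2$ they are separated by $\Delta=1/(2X^2Y\Gamma)$. With probability at least $1-\delta/2$, this happens for one of the draws.

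Apply the Bauer--Fike theorem along the segment from $M$ to $\widehat M$, and use continuity of eigenvalues. For every draw, the two spectra can be matched within
\[
2X\|G\|\|G^{-1}\|\|\widehat M-M\|\le\Delta/8 .
\]
The draw that is kept thus has true gap at least $\Delta/2$.

\paragraph{Step 4 (recovery).}
On the circle of radius $\Delta/4$ around an eigenvalue of $M$, the resolvent has norm at most $4\|G\|\|G^{-1}\|/\Delta$. The circle encloses exactly one eigenvalue of $\widehat M$, which is therefore real. Integrating the resolvent identity over the circle shows that its projector is within $\poly\cdot\epsilon$ of $Ge_xe_x^\top G^{-1}$. The latter maps $\E[p]=G\one$ to $G_x$. So $\|\widehat G-G\|\le\poly\cdot\epsilon$ after relabeling.

Substituting into Step 2 and~\eqref{e:mom} gives all parameters within $\poly\cdot\epsilon$. Projection onto simplices does not increase Euclidean error, and passing to $\ell_1$ costs another polynomial factor. Since $m,X\le\Gamma$, the stated values of $\Lambda$ follow. \qed

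\section{Proof of Theorem~\ref{t:regret}}

For $\theta=(\pi,\eta,g)$, let $\bar g(x)=\E[g(y_{1:m})\,|\,x_1=x]$ under $a_0$. Define the residual
\[
\Delta_\theta=\bar r_\pi+T_\pi\bar g-\bar g-\eta\one\in\R^X,\qquad\text{so that}\quad\|\Delta_\theta\|_\infty\le3g_{\max}.
\]

\paragraph{Step 1 (a good candidate).}
The vector $u=(F^+)^{-1}v^+$ lies in $[-2S,2S]^X$, and $g=\langle\phi^+,u\rangle$ has $\bar g=v^+$. So $(\pi^+,\eta^+,g)$ has zero residual. Round its components to the nets, rounding $\eta^+$ upwards. This changes $\bar g$ by at most $\epsilon(\Gamma+2S\sqrt X)$. The resulting candidate $\theta^*$ has $\eta\ge\eta^+$ and $\|\Delta_{\theta^*}\|_\infty\le9S\Gamma\epsilon\le1/N$.

\paragraph{Step 2 (concentration).}
Let $\mathcal F_t$ contain the whole past, hidden states included, up to $x_t$ but not $y_t$. The weights in $Z_t$ replace the actions by $a_0$, so $\E[Z_t|\mathcal F_t]=\bar g(x_t)$. It follows that
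\[
\E[\widehat\Delta_{\theta,t}|\mathcal F_t]=\Delta_\theta(x_t).
\]
The variable $\widehat\Delta_{\theta,t}$ is bounded by $Z_{\max}$ and is $\mathcal F_{t+m+1}$-measurable. Split time into residue classes modulo $m+1$ and apply Azuma's inequality to each. With probability at least $1-\delta/2$, for every candidate and every interval in $[1,N-m]$ of length $n$,
\[
\Big|\sum_t\big(\widehat\Delta_{\theta,t}-\Delta_\theta(x_t)\big)\Big|\le2Z_{\max}\sqrt{2(m+1)\lambda n}.
\]

Let $E_j$ be the set of times in episode $j$, and put $\nu_j=n_j^{-1/2}\sum_{t\in E_j}e_{x_t}$. The omitted final steps contribute at most $3g_{\max}\min\{m,n_j\}\le Z_{\max}\sqrt{mn_j}$. Hence the test statistic of episode $j$, divided by $\sqrt{n_j}$, is within $4\beta/5$ of $\langle\Delta_\theta,\nu_j\rangle$. Consequently $\theta^*$ is never discarded, every $\eta_k$ is at least $\eta^+$, and
\begin{equation}\label{e:old}
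|\langle\Delta_{\theta_k},\nu_j\rangle|\le2\beta\qquad(j<k).
\end{equation}

\paragraph{Step 3 (completed episodes).}
For $t\in E_k$, the variables
\[
r_t+\bar g_k(x_{t+1})-\bar g_k(x_t)-\eta_k-\Delta_{\theta_k}(x_t)
\]
form a single martingale difference sequence over the whole run, bounded by $3g_{\max}$. With probability at least $1-\delta/2$, its sum over every interval of length $n$ is at most $3g_{\max}\sqrt{2\lambda n}$ in absolute value. Within an episode the terms $\bar g_k$ telescope, leaving at most $2g_{\max}$. Thus $n_k^{-1/2}\sum_{t\in E_k}(r_t-\eta_k)$ is within $\beta$ of $\langle\Delta_{\theta_k},\nu_k\rangle$. If episode $k$ is completed, the stopping rule gives
\begin{equation}\label{e:new}
|\langle\Delta_{\theta_k},\nu_k\rangle|\ge3\beta\sqrt K-\beta\ge2\beta\sqrt K .
\end{equation}

\paragraph{Step 4 (number of episodes).}
Suppose that $K$ episodes are completed, and put $V_k=I/X+\sum_{j<k}\nu_j\nu_j^\top$. By~\eqref{e:old}, for $k\le K$,
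\[
\Delta_{\theta_k}^\top V_k\Delta_{\theta_k}\le9g_{\max}^2+4(k-1)\beta^2\le4K\beta^2 .
\]
With~\eqref{e:new} and the Cauchy--Schwarz inequality, this gives $\nu_k^\top V_k^{-1}\nu_k\ge1$. Hence $\det V_{k+1}\ge2\det V_k$. On the other hand, $\|\nu_j\|_2^2\le n_j$, so $\operatorname{tr}V_{K+1}\le1+N$. Therefore
\[
2^K\le\frac{\det V_{K+1}}{\det V_1}\le(1+N)^X,
\]
which contradicts the choice of $K$. There are thus at most $K$ episodes, including the last one.

\paragraph{Step 5 (summing up).}
Since $\eta_k\ge\eta^+$, the stopping rule bounds the regret in episode $k$ by $3\beta\sqrt{Kn_k}+1$. The total is at most $3\beta K\sqrt N+K\le4\beta K\sqrt N$. Lemma~\ref{l:class} gives $\lambda=\widetilde O(m^2X^2Y+YA)$, and the second form of the bound follows. \qed

\section{Proof of Theorem~\ref{t:lower}}

Choose $q\in(1/\kappa,\alpha)$, and then integers $k\ge2$ and $\ell\ge0$ with
\[
\frac q2+\frac1k\le\frac\alpha2,\qquad\frac1{qk}\le\frac\alpha2,\qquad\kappa_0:=\frac{1+(1-q)q^\ell}{q}<\kappa .
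\]
Put $B=\max\{1/q,k+1\}$ and $W=q^{-\ell}$. If $\kappa>2/\alpha-1$, then $\ell=0$ works for $q$ close enough to $\alpha$, which gives $W=1$. Let $p$ be a large prime and $J=\lfloor p/k\rfloor-1$. Implied constants depend only on $\alpha$ and $\kappa$.

\paragraph{Step 1 (states and emissions).}
Let $\mathcal I=\{1,\dots,k\}\times\mathbb F_p$. A \emph{line} of slope $b$ is a set $\{(z,a+bz):1\le z\le k\}$, where $a,b\in\mathbb F_p$. Distinct lines share at most one point, and the lines of one slope partition $\mathcal I$.

The states are the pairs $(i,j)$ with $i\in\mathcal I$ and \emph{level} $j\in\{0,\dots,J\}$. Give each level $j\ge1$ its own $k$ slopes, which leaves at least $k$ slopes unused. Assign the $kp$ lines with those slopes bijectively to the states of the level, and write $\calS(i,j)$ for the line of $(i,j)$.

Let $\Y$ be the smallest Boolean cube that has distinct nontrivial characters $\chi_i$, $i\in\mathcal I$. These take values $\pm1$, have mean zero, and are orthonormal for the uniform law. Set $O(y|x)=(1+\varphi_x(y))/Y$, where
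\[
\varphi_{(i,0)}=q\chi_i,\qquad \varphi_{(i,j)}=-\frac{1-q}{k}\sum_{i'\in\calS(i,j)}\chi_{i'}\quad(j\ge1).
\]
These are probability distributions, and
\begin{equation}\label{e:cancel}
q\,\varphi_{(i,j)}+\frac{1-q}{k}\sum_{i'\in\calS(i,j)}\varphi_{(i',0)}=0 .
\end{equation}

\paragraph{Step 2 (the sensor assumption).}
For $(i,0)$, use the test $\chi_i/q$. Its mean is $1$ at $(i,0)$ and lies in $[-1/(qk),0]$ at every other state.

For $(i,j)$ with $j\ge1$, use the test $q/2-\sum_{i'\in\calS(i,j)}\chi_{i'}$. Its mean is $1-q/2$ at $(i,j)$ and $\pm q/2$ at level $0$. At every other state the mean lies in $[q/2,q/2+1/k]$, because two lines share at most one point. So Asm.~\ref{a:sensor} holds.

\paragraph{Step 3 (the cancelling chain).}
Call a state \emph{quiet} if its level is below $J-\ell$. Define a transition matrix $P$ as follows.
\begin{itemize}
\item A quiet state $(i,j)$ \emph{advances} to $(i,j+1)$ with probability $q$. Otherwise it moves to $(i',0)$, with $i'$ uniform on $\calS(i,j+1)$.
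\item Any other state $(i,j)$ moves to $(i,j+1)$, with the level taken modulo $J+1$.
\end{itemize}
By~\eqref{e:cancel}, the observation that follows a quiet state is exactly uniform.

Suppose that $g=Pf$. Then $f(i,0)=g(i,J)$, and $f(i,j+1)=g(i,j)$ for $J-\ell\le j<J$. For $j<J-\ell$,
\[
f(i,j+1)=\frac1q\,g(i,j)-\frac{1-q}{qk}\sum_{i'\in\calS(i,j+1)}g(i',J).
\]
So $P$ is invertible, and these formulas are the rows of $P^{-1}$. Put $w(i,j)=q^{-\min\{\ell,J-j\}}\in[1,W]$. In the three cases, the ratio of $|P^{-1}|w$ to $w$ is $q^\ell$, $1/q$ and $\kappa_0$. Hence $|P^{-1}|w\le\kappa_0w$.

We will add \emph{restarts}: $T=(1-\gamma)P+\gamma\one\mu^\top$ for a distribution $\mu$. Since $T(I-\gamma\one\mu^\top)=(1-\gamma)P$, the matrix $T$ is invertible and
\begin{equation}\label{e:restart}
|T^{-1}|w\le\frac{1+\gamma W}{1-\gamma}\,\kappa_0w\le\kappa w
\end{equation}
for all $\gamma$ up to some constant $\gamma_0>0$.

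We also use a standard coupling fact. Suppose that, until some stopping time, the conditional law of $\zeta_{t+1}$ given the entire past is a prescribed kernel applied to $\zeta_{1:t}$. Then $\zeta_{1:N}$ can be coupled with the process generated by that kernel so that the two agree unless the stopping time occurs before $N$. To see this, continue with the prescribed kernel after the stopping time.

\paragraph{Step 4 (proof of (a)).}
Take $\gamma=\gamma_0$ and $\mu$ uniform. The first model is the one above. The second is the same, except that level $1$ uses $k$ of the unused slopes. Both have $X=kp(J+1)=\Theta(p^2)$ and $Y=O(p)$, and all their transition probabilities are at least $\gamma_0/X$.

A level-$1$ line of the first model differs from every line of the second. By Step 2, its test separates its emission from all emissions of the second model by at least $(1-\alpha)/B$ in $\ell_1$.

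Call time $t$ \emph{masked} if $x_t$ has level at most $1$, or if time $t-1$ was masked and the move to $x_t$ was not a restart. Let $z_t=\star$ at masked times and $z_t=x_t$ otherwise. Consider the process $(z_t,y_t)$ until the first masked time at which the state is not quiet. There are three kinds of move.
\begin{itemize}
\item A restart has probability $\gamma$ in every state. Its law for $(z_{t+1},y_{t+1})$ is the same in both models, because the level-$1$ lines cover each point exactly $k$ times. The same holds for the initial draw.
\item Any other move from a masked time gives $\star$ and a uniform observation.
\item Any other move from an unmasked time starts at a level $j\ge2$ and ends at level $j+1$ or $0$. It involves only parameters that the models share.
\end{itemize}
So both models follow one common kernel until that stopping time. Reaching it takes $J-\ell-1$ consecutive advances from level $1$, which happens within $N$ steps with probability at most $Nq^{J-\ell-1}$. The total variation distance is therefore at most $2Nq^{J-\ell-1}\le2Ne^{-c\sqrt X}$.

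\paragraph{Step 5 (the model for (b)).}
Let $L=J-\ell$, and fix a secret $z\in\{0,1\}^L$ with coordinates $z_0,\dots,z_{L-1}$. A state is a triple $(u,d,x)$. It consists of a clock $u\in\mathbb Z_{L^2}$, a counter $d\in\mathbb Z_{L+1}$ and a state $x$ of the cancelling chain. The observation is $(u,y)$. The symbol $y$ is emitted by $x$ as in Step 1, on a larger cube, with a disjoint family of characters for each value of $d$. Thus $X=\Theta(L^5)$, $X\ge L^5$ and $Y=O(L^4)$.

Under action $a\in\{0,1\}$, the process restarts with probability $\gamma=1/L$ at a fixed state $(0,0,x^\circ)$, where $x^\circ$ has level $0$. This is also the initial state. Otherwise the counter increases by one if $u<L$ and $a\ne z_u$, the clock increases by one, and $x$ moves according to $P$. The reward is $1$ in states with $u=L$ and $d\le L/4$, and $0$ elsewhere.

Apart from restarts, each action is the tensor product of a permutation and $P$. By~\eqref{e:restart}, both actions satisfy Asm.~\ref{a:action} for large $p$. For Asm.~\ref{a:sensor}, take the test of Step 2 built from the characters of $d$, and multiply it by the indicator of the clock value. Its mean is $0$ at other clock values, and $0$ or $q/2$ at other counter values.

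Under any memoryless policy $\pi$, restarts give $\|T_\pi^t\bar r_\pi-\eta\one\|_\infty\le(1-\gamma)^t$, where $\eta$ is its average reward. Summing over $t$ gives Asm.~\ref{a:bias} with $S=L$.

\paragraph{Step 6 (proof of (b)).}
Consider the policy that plays $z_u$ with probability $1-\pi_{\min}$ when $u<L$, and plays uniformly otherwise. In stationarity, the last restart happened exactly $L$ steps ago with probability $\gamma(1-\gamma)^L\ge1/(4L)$. On that event the counter has mean at most $L/8$, so it is at most $L/4$ with probability at least $1/2$. Hence $\eta^+\ge1/(8L)$.

Now fix an algorithm and draw $z$ uniformly. Up to the first visit to a rewarding state, the interaction is the same as in the model with all rewards set to zero. It suffices to bound the probability of such a visit in the latter model.

While $x$ is quiet, the next observation has a law that depends only on the clock. It is the restart observation with probability $\gamma$, and otherwise the next clock value with a uniform symbol. Leaving the quiet states takes $L$ consecutive advances. So the observations and actions are within $Nq^L$ in total variation of a process that does not depend on $z$.

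A visit to a rewarding state requires either $L^2$ consecutive steps without a restart, or $L$ consecutive actions within Hamming distance $L/4$ of $z$. The first event has probability at most $Ne^{-L}$. For actions independent of $z$, the second has probability at most $Ne^{-L/8}$ by Hoeffding's inequality. The probability of receiving any reward is therefore at most
\[
N\big(q^L+e^{-L}+e^{-L/8}\big),
\]
which is at most $1/(16L)$ when $N\le\exp(cX^{1/5})$, $c$ is small and $p$ is large. For some $z$, the expected total reward is then at most $N/(16L)$. For that $z$,
\[
\E[\mathrm{Reg}_N]\ge\frac N{8L}-\frac N{16L}\ge cNX^{-1/5}. \tag*{\qedsymbol}
\]

\end{document}
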